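# Gradient Descent Extrapolates from the Shortest Possible Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized linear recurrent neural network (RNN) can fit short sequences perfectly and still behave arbitrarily on long ones. Gradient descent (GD) is believed to avoid this by learning a low dimensional state space. Existing proofs of this belief require symmetric weights and a symmetric teacher, and assume that training converges. We remove all three requirements. For a generic teacher of dimension $n$, we show that GD from a small random initialization converges to zero loss and extrapolates from sequences of length $2n$, the shortest length at which any algorithm can do so. The extrapolation error vanishes polynomially with the initialization scale, and the permitted scale and step size do not depend on the width. The result holds in two settings: the teacher is a finely sampled continuous-time system, or the teacher has an arbitrary spectrum and training favors short sequences. In both, GD passes by the teacher's Padé approximants, adding one state at a time.

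## 1 INTRODUCTION

Recurrent networks are routinely run on sequences longer than any they were trained on. When the network is wide, the training loss does not constrain its behavior there, so any success must come from the implicit bias of the optimizer.

Cohen-Karlik et al. (2022) gave a proof of such a bias for a linear RNN with a memoryless teacher. They showed that if GD starts from symmetric weights and reaches zero loss, then it extrapolates. Their experiments suggested a much broader phenomenon: from an ordinary random initialization, GD appears to find a low dimensional teacher whenever the sequences are long enough to identify it. The most interesting case is a teacher whose memory is far longer than the training sequences. Most of its response is then never observed and must be inferred.

We prove this conjectured behavior, at small initialization, in two settings. In the first, the teacher is a continuous-time system sampled at a small step, and all training sequences have one length. In the second, the teacher's spectrum is unrestricted, and the training length follows a rapidly decaying geometric distribution. In both settings:

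- The teacher need only satisfy an explicit generic condition. It may be oscillatory, non-symmetric or unstable.
- The algorithm is plain GD with a constant step size on all entries of the weights. Its convergence is proved.
- The initialization may be Gaussian, at a small constant multiple of the Xavier scale, for every width.
- Length $2n$ suffices for a teacher of dimension $n$. With a near-identity initialization in the first setting, $2n$ labeled sequences suffice as well.

The proof rests on two observations. First, at a saddle that represents a model with $r$ states, the Hessian couples each unused state to the model through a matrix of rank one. GD therefore recruits exactly one new state, however many are available. Second, a continued fraction reduces the ensuing descent to the motion of a single number on a one dimensional landscape, which we can analyze completely.

We do not prove the conjecture for every teacher at a fixed training length. In that generality part of our conclusion is false: for an open set of stable teachers, the weights become arbitrarily large during training as the initialization and step size shrink.

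Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 shows what the data alone cannot determine. Section 5 states the main theorem, which is proved in Sections 6 and 7. Section 8 gives the example of divergence.

## 2 RELATED WORK

The closest result is that of Cohen-Karlik et al. (2023). They treat teachers with memory and lengths $k>2n$, using the uniqueness theory of the moment problem. Both student and teacher must have $A=A^\top$ and $B=C^\top$, and convergence to zero loss is assumed. Such teachers are positive mixtures of real exponentials, which excludes, for example, a damped oscillator. Their initialization may be large. Ours is small, but needs no symmetry and also covers $k=2n$.

Slutzky et al. (2025) study diagonal models. For a particular teacher, with frozen input and output weights, they prove both extrapolation and its failure under poisoned data. Emami et al. (2021) find a bias towards short memory in the kernel regime. Hardt et al. (2018) prove convergence of projected stochastic GD in a companion parameterization, under a condition on the teacher's characteristic polynomial. More recently, Katzhendler et al. (2026) characterize a margin bias for classification, and Kamber and Parhi (2026) observe that large step sizes harm extrapolation. Qian and Pehlevan (2026) and Vastola and Rajan (2026) derive reduced dynamics for linear RNNs at small initialization. We know of no earlier proof of convergence and extrapolation from random initialization at a training length proportional to the teacher's dimension.

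The idea that small initialization moves a model from saddle to saddle, one unit at a time, is not ours. See Li et al. (2021), Jacot et al. (2021), Pesme and Flammarion (2023) and Zhang et al. (2025). Baratchart et al. (1991) raise the degree one step at a time by design, in an algorithm for rational approximation. Our contribution is to prove that the whole chain of saddles exists for linear RNNs, that it ends at the teacher, and that GD follows it uniformly in the width.

Our tools are classical. They include continued fractions for partial realization (Gragg and Lindquist, 1983) and their path expansion (Flajolet, 1980), norm-minimal realizations (Kempf and Ness, 1979; Helmke and Moore, 1994), and the Łojasiewicz length argument (Łojasiewicz, 1984; Absil et al., 2005). We also count sign changes, as is customary in approximation by exponential sums (Braess, 1986).

## 3 LINEAR RECURRENT NEURAL NETWORKS

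A model of width $d$ is a triple $\theta=(A,B,C)$ in $\Theta_d=\mathbb R^{d\times d}\times\mathbb R^{d\times1}\times\mathbb R^{1\times d}$. It updates its state by $s_t=As_{t-1}+Bx_t$ from $s_0=0$ and outputs $Cs_t$. Its impulse response is $h_j=CA^jB$.

Labels come from a teacher $(A^*,B^*,C^*)$ of width $n$ with impulse response $w_j$. Let $e=(h_j-w_j)_{0\le j<k}$. For training sequences of length at most $k$, the squared loss on the last output is

$$\mathcal L(\theta)=\tfrac12\,e^\top\Sigma e .$$

Here $\Sigma$ is the empirical or population second-moment matrix of the time-reversed, zero-padded inputs. We assume $\Sigma\succ0$. GD is the iteration $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$. It starts near $(\alpha I,0,0)$ for a fixed $\alpha\in[0,1)$, and $\alpha=0$ is the usual near-zero initialization.

We write $\|\theta\|$ for the Euclidean norm and put

$$|\theta|=\max(\|A\|_{\rm op},\|B\|,\|C\|)\le\|\theta\|.$$

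The *padding* $\theta^+=(A\oplus\alpha I,B\oplus0,C\oplus0)$ has whatever larger width the context requires. Models $(A,B,C)$ and $(QAQ^{-1},QB,CQ^{-1})$ are *similar*. GD commutes with padding and with orthogonal similarities. The letters $K$ and $c$ denote positive constants that may change between lines and never depend on $d$.

We use two standard facts from realization theory (Kailath, 1980).

**(F1)** A model of width $r$ is *minimal* if $\det(h_{i+j})_{0\le i,j<r}\ne0$. Otherwise its response is realized at width $r-1$. Two models of width $r$ that agree on $h_0,\dots,h_{2r-1}$ have the same response, and are similar if they are minimal.

**(F2)** Let $\theta\in\Theta_r$ be minimal, and let $\chi$ be the characteristic polynomial of $A$. The first-order variations of $\sum_jh_jz^{-j-1}$ are exactly the functions $P/\chi^2$ with $\deg P<2r$. Equivalently, the variations of $h$ are the solutions of the linear recurrence with characteristic polynomial $\chi^2$. In particular, $\theta\mapsto(h_0,\dots,h_{2r-1})$ is a submersion at $\theta$.

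On minimal models, $\mathcal L$ is thus an analytic function of $h_0,\dots,h_{2r-1}$. We call a minimal model a *nondegenerate minimum* if this function has zero gradient and positive definite Hessian there. The empty model, of width zero, counts as one.

Fix $(G,B_G,C_G)\in\Theta_n$ and define

$$\mu_j=C_GG^jB_G,\qquad \Delta_r=\det(\mu_{i+j})_{0\le i,j<r},\qquad\Delta_0=1.$$

The triple is *regular* if $\Delta_1,\dots,\Delta_n\neq0$. Regular triples form an open set of full measure, which contains every minimal triple with $G=G^\top$ and $B_G=C_G^\top$. Each of our two settings has a parameter $\delta>0$.

**Setting I (long memory).** The teacher is the system $\dot s=Gs+B_Gx$ sampled at step $\delta$:

$$A^*=e^{\delta G},\qquad B^*=\int_0^\delta e^{tG}B_G\,dt,\qquad C^*=C_G .$$

Its time scale is $1/\delta$ steps. The pair $(\Sigma,\alpha)$ does not depend on $\delta$ and satisfies one of the following:

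- **(a)** $\alpha\in[0,1)$ is arbitrary and $\Sigma\in\mathcal S_k$, an open set that contains all positive diagonal matrices. This includes white inputs of length $k$.
- **(b)** $\Sigma\succ0$ is arbitrary and $\alpha\in[\alpha_0(\Sigma),1)$.

The set $\mathcal S_k$ and the number $\alpha_0(\Sigma)<1$ are supplied by Lemma 7.4. They do not depend on the teacher.

**Setting II (mixed lengths).** The teacher is $(G,B_G,C_G)$ itself, and $\alpha=0$. Inputs are white. Their length is at most $k$, and exceeds $j$ with probability $\delta^{2j}$ for $j<k$. Hence $\Sigma={\rm diag}(\delta^{2j})_{j<k}$. Here we also require the generic condition $\det(\mu_{i+j+1})_{0\le i,j<r}\ne0$ for $1\le r<n$.

## 4 THE DATA ALONE DO NOT GUARANTEE EXTRAPOLATION

Below length $2n$ the teacher cannot be identified. At any length, a wide student can fit the data without extrapolating.

**Proposition 4.1.** *Let the teacher be minimal. If $k<2n$, there are teachers of width $n$ that give the same training labels and take any value of $w_{2n-1}$. For any $k$ and $d\ge n+k+1$, there are students with zero loss and any value of $h_k$.*

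*Proof.* The matrix $(w_{i+j})_{i,j<n}$ is invertible and does not involve $w_{2n-1}$. For any value of $w_{2n-1}$ we can therefore solve for a recurrence of order $n$ satisfied by $w_0,\dots,w_{2n-1}$. For the second claim, add to the teacher a delay line with $k+1$ states and arbitrary gain. ∎

## 5 IMPLICIT BIAS OF GRADIENT DESCENT

Our main result says that GD succeeds as soon as Proposition 4.1 allows.

**Theorem 5.1.** *Let $(G,B_G,C_G)\in\Theta_n$ be regular, let $k\ge2n$, and consider Setting I or II. For every sufficiently small $\delta$ there are $\eta_0,\epsilon_0,\gamma,K>0$ with the following property. For every width $d\ge n$, every step size $0<\eta\le\eta_0$, and almost every initialization with*

$$\epsilon:=|\theta_0-(\alpha I,0,0)|\le\epsilon_0,$$

*the following hold.*

1. *The iterates satisfy $|\theta_t|\le K$ and converge to a point $\theta_\infty$ with zero loss.*
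2. *After an orthogonal change of basis, $|\theta_\infty-\psi^+|\le K\epsilon^\gamma$, where $\psi\in\Theta_n$ realizes the teacher and $|\psi|\le K$.*
3. *If $\varrho$ exceeds both $\alpha$ and the spectral radius of $A^*$, there are $K_\varrho,\epsilon_\varrho>0$, independent of $d$ and $\eta$, such that $\epsilon\le\epsilon_\varrho$ implies*
$$|h_j(\theta_\infty)-w_j|\le K_\varrho\,\epsilon^\gamma\varrho^{\,j}\qquad\text{for all }j\ge0 .$$

*Proof.* Section 6 defines a chain of critical points called a ladder. Theorem 6.5 derives the three conclusions from the existence of a ladder, and Theorem 7.1 constructs one. ∎

**Remark 5.2.** For a stable teacher we may take $\varrho<1$. The output error is then $O(\epsilon^\gamma)$ uniformly over inputs bounded by one, of every length.

**Remark 5.3.** Suppose the entries of $\theta_0-(\alpha I,0,0)$ are independent centered Gaussians with variance $\epsilon_0^2/(9d)$. By the standard bound on Gaussian operator norms, the theorem applies with probability at least $1-3e^{-d/2}$. In Setting I(b), the training set may be any $k=2n$ linearly independent sequences. This is one scalar label per degree of freedom of the teacher.

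## 6 GRADIENT DESCENT ADDS ONE STATE AT A TIME

In this section the teacher and $\Sigma\succ0$ are arbitrary and fixed. We begin with estimates that are uniform in the width.

**Lemma 6.1.**

*(a) On a $|\cdot|$-bounded set, the derivatives of $\mathcal L$ are bounded independently of $d$. The same holds for the derivatives of $\nabla\mathcal L$, viewed as a map from $(\Theta_d,|\cdot|)$ to $(\Theta_d,\|\cdot\|)$.*

*(b) For each $\psi\in\Theta_r$ there are $\vartheta\in(0,\frac12]$ and a $|\cdot|$-ball about $\psi^+$, of radius independent of $d\ge r$, on which*

$$\|\nabla\mathcal L\|\ge c\,|\mathcal L-\mathcal L(\psi)|^{1-\vartheta}.\tag{1}$$

*Any exponent valid at width $r+2k$ may be used.*

*(c) Put $\ell_t=\mathcal L(\theta_t)-\mathcal L(\psi)$ and $\Phi(\ell)={\rm sign}(\ell)|\ell|^\vartheta$. If $\theta_t$ is in that ball and $\eta\le c$, then*

$$\ell_{t+1}\le\ell_t-\tfrac\eta2\|\nabla\mathcal L(\theta_t)\|^2,\qquad\|\theta_{t+1}-\theta_t\|\le K\big(\Phi(\ell_t)-\Phi(\ell_{t+1})\big).\tag{2}$$

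*Proof.* See Supplementary A. ∎

Call a nondegenerate minimum $\psi\in\Theta_r$ *extendable* if $\alpha$ is not an eigenvalue of its transition matrix and

$$\zeta:=\sum_{j<k}(\Sigma e(\psi))_j\,\alpha^j\ne0.$$

Split a model of width $d>r$ into blocks of sizes $r$ and $d-r$. Collect the couplings of the unused states in

$$X=[A_{21},B_2,A_{12}^\top,C_2^\top]\in\mathbb R^{(d-r)\times(2r+2)}.$$

**Lemma 6.2.** *Let $\psi$ be extendable. The Hessian $H$ of $\mathcal L$ at $\psi^+$ acts on $(A_{11},B_1,C_1)$ as the positive semidefinite Hessian at $\psi$, on $A_{22}$ as zero, and on $X$ as $X\mapsto XM$. The matrix $M$ is symmetric, is independent of $d$, and has exactly two nonzero eigenvalues $\pm\sigma$. Moreover, (1) holds with $\vartheta=\frac12$.*

*Proof.* Write $\psi=(\bar A,\bar B,\bar C)$. The spectra of $\bar A$ and $\alpha I$ are disjoint. So each $\theta$ near $\psi^+$ is similar to a direct sum $\theta'\oplus(\tilde A,\tilde B,\tilde C)$, by a similarity analytic in $\theta$ with identity diagonal blocks. To first order, $\theta'=(A_{11},B_1,C_1)$, $\tilde A=A_{22}$, and

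$$\tilde B=B_2-A_{21}(\bar A-\alpha I)^{-1}\bar B,\qquad\tilde C=C_2-\bar C(\bar A-\alpha I)^{-1}A_{12}.$$

These expressions are $Xp$ and $(Xp')^\top$, for nonzero vectors $p,p'$ with disjoint supports. Responses add under direct sums, so

$$\mathcal L(\theta)=\mathcal L(\theta')+\sum_{j<k}(\Sigma e(\theta'))_j\,\tilde C\tilde A^j\tilde B+O(\|\tilde B\|^2\|\tilde C\|^2).$$

Since $\psi$ is critical, the quadratic part is that of $\mathcal L$ at $\psi$ plus $\zeta\langle Xp,Xp'\rangle$. This gives $M=\zeta(pp'^\top+p'p^\top)$.

The points with $\theta'$ similar to $\psi$, $\tilde B=0$ and $\tilde C=0$ are critical. They form a manifold of codimension $2r+2(d-r)$, which is the rank of $H$. The Morse–Bott lemma gives $\vartheta=\frac12$ at each fixed width, and Lemma 6.1(b) makes this uniform. ∎

At width $r+1$, the Hessian has one negative eigenvalue. By the strong unstable manifold theorem (Shub, 1987), exactly two nonconstant gradient flow orbits converge exponentially to $\psi^+$ in backward time. Flipping the sign of the last state exchanges them. We call them the *branches* of $\psi$.

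The next lemma shows that GD leaves the saddle with a single new state. The proof compares the trajectory with its own mirror image. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue.

**Lemma 6.3.** *Let $\psi\in\Theta_r$ be extendable, and let $\bar\psi$ be similar to $\psi$ and sufficiently close to it. Let $\eta$ and $\tau$ be sufficiently small, independently of $d>r$, and suppose $|\theta_0-\bar\psi^+|\le\epsilon$ with $0<\epsilon\le\sqrt\tau$. Let $T$ be the first time with $\mathcal L(\theta_T)\le\mathcal L(\psi)-\tau$.*

*Then $|\theta_t-\bar\psi^+|\le K\sqrt\tau$ for all $t\le T$. If $T=\infty$, GD converges to a strict saddle. If $T<\infty$, then after an orthogonal change of the last $d-r$ coordinates,*

$$|\theta_T-\phi^+|\le K\epsilon\quad\text{for some }\phi\in\Theta_{r+1}.$$

*The constant $K$ does not depend on $\bar\psi,\eta,\tau$ or $\epsilon$.*

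*Proof.* Put $\bar\theta=\bar\psi^+$, and let $H$ and $M$ refer to $\bar\psi$, which is also extendable. We have $|\ell_0|\le K\epsilon^2$. Summing (2) with $\vartheta=\frac12$ gives, by induction on $t<T$,

$$|\theta_t-\bar\theta|\le K\big(\epsilon+\sqrt{\max(-\ell_t,0)}\big)\le K\sqrt\tau .$$

One GD step at most doubles the distance to $\bar\theta$, which covers $t=T$. If $T=\infty$, the path has finite length by (2). Its limit is critical, and its Hessian is within $K\sqrt\tau$ of $H$. It is therefore a strict saddle.

Suppose $T<\infty$, and let $t_0\le T$ be the first time with $\ell_t\le-\epsilon^2$. The same reasoning gives $|\theta_{t_0}-\bar\theta|\le K\epsilon$. For $t_0\le t<T$, (1) and (2) give $-\ell_{t+1}\ge(1+c\eta)(-\ell_t)$. Summing a geometric series,

$$\eta\sum_{t_0\le t<T}|\theta_t-\bar\theta|\le K\eta\sum_{t_0\le t<T}\sqrt{-\ell_t}\le K\sqrt\tau.\tag{3}$$

Let $v$ be an eigenvector of $M$ for $-\sigma$. Change the last $d-r$ coordinates so that $X_Tv$ is a multiple of the first of them. Let $P$ project onto the last $d-r-1$ coordinates, and let $S$ be the similarity by $I-2P$. Then $S\bar\theta=\bar\theta$, and $S\theta_t$ is also a GD sequence. By Lemma 6.1(a), the difference $D_t=\theta_t-S\theta_t$ satisfies

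$$D_{t+1}=(I-\eta H)D_t+O\big(\eta\,|\theta_t-\bar\theta|\,|D_t|\big).$$

Let $\Pi$ project onto the negative eigenspace of $H$. Since $PX_Tv=0$, we have $\Pi D_T=0$. By Lemma 6.2, the operators $(I-\eta H)^i(I-\Pi)$ and $(I-\eta H)^{-i}\Pi$ are bounded in $|\cdot|$, uniformly in $i\ge0$ and $d$. Indeed, on $X$ they multiply from the right by contractions.

Solve for $(I-\Pi)D_t$ forward from $t_0$, and for $\Pi D_t$ backward from $T$. Using (3),

$$\max_{t_0\le t\le T}|D_t|\le K\epsilon+K\sqrt\tau\max_{t_0\le t\le T}|D_t|.$$

So $|D_t|\le K\epsilon$ for small $\tau$. This bounds $PB_t$, $C_tP$ and both off-diagonal blocks of $A_t$ with respect to $P$.

It remains to bound $P(A_T-\alpha I)P$. The block $P(\nabla_A\mathcal L)P$ vanishes at the decoupled model $\theta_t-D_t/2$, and $HD_t$ has zero $A_{22}$ block. Hence this block of the gradient at $\theta_t$ is $O(|\theta_t-\bar\theta||D_t|)$. By (3), $PA_tP$ moves by at most $K\epsilon$ between $t_0$ and $T$. Take $\phi$ to be the first $r+1$ states of $\theta_T$. ∎

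After it leaves the saddle, the narrow model follows a branch.

**Lemma 6.4.** *Let $\psi\in\Theta_r$ be extendable, and let $\mathcal B\subset\Theta_{r+1}$ be an open set that both branches enter. There is a neighborhood $\mathcal U$ of $\psi^+$ such that gradient flow from any $\phi\in\mathcal U$ with $\mathcal L(\phi)<\mathcal L(\psi)$ enters $\mathcal B$.*

*Proof.* Put $\ell=\mathcal L-\mathcal L(\psi)$. Fix a small $\tau_1>0$ such that both branches visit $\mathcal B$ after reaching $\ell=-\tau_1$. Take any sequence $\phi_i\to\psi^+$ with $\ell(\phi_i)<0$.

By (1), until it reaches $\ell=-\tau_1$, the flow from $\phi_i$ satisfies $-\dot\ell\ge c(-\ell)$ and stays within $\|\phi_i-\psi^+\|+K\sqrt{-\ell}$ of $\psi^+$. It therefore reaches that level, at some point $\phi_i'$. The time this takes tends to infinity, since $\psi^+$ is an equilibrium.

The backward orbit of any limit point of $(\phi_i')$ stays within $K\sqrt{-\ell}$ of $\psi^+$, and $-\ell$ decays exponentially along it. The limit point thus lies on a branch. By continuity, the flows along the corresponding subsequence eventually enter $\mathcal B$. Hence no sequence of counterexamples can converge to $\psi^+$. ∎

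A *ladder* is a sequence of nondegenerate minima $\psi_r\in\Theta_r$, $r=0,\dots,n$, with two properties. For $r<n$, the model $\psi_r$ is extendable and one of its branches converges to $\psi_{r+1}$. The last model $\psi_n$ realizes the teacher.

**Theorem 6.5.** *If a ladder exists, then there are $\eta_0,\epsilon_0,\gamma,K$ for which the conclusions of Theorem 5.1 hold.*

*Proof.* We prove the following claim by downward induction on $r$, with constants independent of $d\ge n$ and of small $\eta$.

*There is a neighborhood $\mathcal N_r$ of $\psi_r$ in its similarity class with this property. For small $\epsilon$, GD started within $\epsilon$ of $\bar\psi^+$, where $\bar\psi\in\mathcal N_r$, obeys $|\theta_t|\le K$. Moreover, it either converges to a strict saddle or satisfies conclusions 1 and 2.*

For $r=n$ we have $0\le\ell_0\le K\epsilon^2$. By (2), the path has length at most $K\epsilon^{2\vartheta}$ and never leaves the ball on which (1) holds. Its limit is critical, and so has zero loss by (1).

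Now let $r<n$. In $\Theta_{r+1}$, inequality (1) holds near the nondegenerate minimum $\psi_{r+1}$ with $\vartheta=\frac12$. By (2), there is an open ball $\mathcal B_0$ about $\psi_{r+1}$ from which GD converges to a point $\phi_\infty\in\mathcal N_{r+1}$, with

$$\|\phi_t-\phi_\infty\|\le Ke^{-c\eta t}.\tag{4}$$

Let $\mathcal B$ be the union of $\mathcal B_0$ and its image under the sign flip of the last state. Take $\mathcal U$ from Lemma 6.4.

Choose $\mathcal N_r$ and $\tau$ small, and then $\epsilon$ small. By Lemma 6.3, either GD converges to a strict saddle, or $\theta_T$ is within $K\epsilon$ of some $\phi^+$. In the second case, $\phi$ lies in a fixed compact subset of $\mathcal U\cap\{\mathcal L\le\mathcal L(\psi_r)-\tau/2\}$.

Let $\phi_t$ be GD started at $\phi$. GD approximates the flow on bounded time intervals. By compactness, for small $\eta$ the sequence $\phi_t$ stays bounded and enters $\mathcal B$ at a bounded value of $\eta t$. So (4) holds for it, after the sign flip if necessary. Lemma 6.1(a) gives

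$$|\theta_{T+t}-\phi_t^+|\le K\epsilon\,e^{K\eta t}$$

as long as the right side is at most one. Choose $\eta t$ within one of $\log(1/\epsilon)/(2K)$. Then $\theta_{T+t}$ is within $K\epsilon^c$ of $\phi_\infty^+$, and the claim for $r+1$ applies.

The case $r=0$ gives conclusions 1 and 2, unless GD converges to a strict saddle. For small $\eta$, the GD map is a local diffeomorphism on a ball containing all these trajectories. The initializations that lead to strict saddles then form a null set, by the center-stable manifold theorem (Lee et al., 2019).

For conclusion 3, the resolvent of the transition matrix of $\psi^+$ is bounded on $|z|\ge\varrho$, uniformly in $d$ and in $|\psi|\le K$. By a Neumann series, the transfer functions of $\theta_\infty$ and $\psi^+$ are analytic there and differ by at most $K_\varrho\epsilon^\gamma$. Cauchy's estimate bounds their coefficients. ∎

## 7 THE PADÉ APPROXIMANTS LEAD TO THE TEACHER

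A branch might escape to infinity, lose a state, or stop at a spurious minimum. We now exclude all three possibilities. In this section, constants and $O(\cdot)$ terms do not depend on $\delta$.

**Theorem 7.1.** *Under the assumptions of Theorem 5.1, a ladder exists for every sufficiently small $\delta$.*

### 7.1 A One Dimensional Landscape

We treat both settings together, using the following notation.

| | $Z$ | $g$ | $u_j\in\mathbb R^k$, $0\le j<k$ |
|---|---|---|---|
| Setting I | $A-I$ | $\delta$ | $\Sigma^{1/2}\big(\binom ij\big)_{0\le i<k}$ |
| Setting II | $\delta A$ | $1$ | the standard basis |

Put $m_j=CZ^jB/g$. The teacher's values are $m_j^*=\delta^j(\mu_j+O(\delta))$. The vectors $u_j$ form a basis that does not depend on $\delta$.

Fix $0\le r<n$, so that $2r+2\le k$. Rescale the residual and the loss:

$$\hat e=\frac{\Sigma^{1/2}e}{g\delta^{2r}}=\sum_{j<k}\frac{m_j-m_j^*}{\delta^{2r}}\,u_j,\qquad E=\tfrac12\|\hat e\|^2 .$$

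The function $E$ is a constant multiple of $\mathcal L$. Define also

$$\pi^*=\frac{\Delta_{r+1}}{\Delta_r}\ne0,\qquad v_y=\sum_{j=2r}^{k-1}y^{j-2r}u_j .$$

**Lemma 7.2.** *Fix a bound on $E$. For small $\delta$, every model of width at most $r+1$ that obeys this bound satisfies*

$$\sum_{j\ge0}\frac{m_j}{z^{j+1}}=\cfrac{\beta_0}{z-\delta a_1-\cfrac{\delta^2\beta_1}{\ddots\;z-\delta a_r-\cfrac{\delta^2\beta_r}{z-y}}},\tag{5}$$

*read as $\beta_0/(z-y)$ when $r=0$. The coefficients $a_i,\beta_i$ are bounded, as are*

$$\xi_j=(m_j-m_j^*)/\delta^{2r}\quad(j<2r),\qquad\pi=\beta_0\cdots\beta_r .$$

*Conversely, for small $\delta$, all values of $(\xi,\pi,y)$ in a given bounded set occur. The response is realized at width $r$ exactly when $\pi=0$. Where $\pi\neq0$, the triple $(\xi,\pi,y)$ gives analytic coordinates on responses. Finally,*

$$\hat e=\sum_{j<2r}\xi_ju_j+\pi v_y-\pi^*u_{2r}+O(\delta).\tag{6}$$

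*The remainder is $O(\delta)$ in $C^2$ on bounded sets of $(\xi,\pi,y)$. Its coefficients on $u_0,\dots,u_{2r+1}$ do not depend on $y$.*

*Proof.* The bound on $E$ bounds $\xi$ and $m_{2r}/\delta^{2r}$. For $j<2r$,

$$m_j/\delta^j=m_j^*/\delta^j+\delta^{2r-j}\xi_j=\mu_j+O(\delta).$$

So the first $r$ leading Hankel minors $D_1,\dots,D_r$ of the sequence $(m_j/\delta^j)$ are bounded away from zero.

We can therefore perform $r$ steps of the Jacobi continued fraction of this sequence (Gragg and Lindquist, 1983). The coefficients $a_1,\dots,a_r,\beta_0,\dots,\beta_{r-1}$ are analytic functions of its first $2r$ terms, and $\beta_0\cdots\beta_i=D_{i+1}/D_i$ for $i\le r$. Each step lowers the degree by one, so the remainder has degree at most one. Rescaling $z$ gives (5), the bounds and the converse.

The coefficient $m_j/\beta_0$ is a sum over paths of length $j$ on the levels $1,\dots,r+1$ that start and end at level $1$ (Flajolet, 1980). A flat step has weight $\delta a_i$ at level $i\le r$ and weight $y$ at the top. Each descent from level $i+1$ has weight $\delta^2\beta_i$, and ascents have weight one. A path with $l$ flat steps at the top thus carries the factor $\delta^{j-l}y^l$.

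A path that reaches the top has $j-l\ge2r$. For each $j\ge 2r$, equality holds for exactly one path, which contributes $\delta^{2r}\pi y^{j-2r}$ to $m_j$. The other such paths contribute $O(\delta^{2r+1})$, and do not involve $y$ when $j\le2r+1$.

The paths that avoid the top contribute $\delta^j\nu_j$, where $\nu_j$ is an analytic function of the first $2r$ rescaled terms. The same expansion applied to $\mu$ shows that $\nu_{2r}=\mu_{2r}-\pi^*+O(\delta)$. This proves (6). It also shows that, where $\pi\ne0$, the coordinates are recovered analytically from $m_0,\dots,m_{2r+1}$. ∎

The flow depends on the realization as well as on the response. To control the realization, call a model *balanced* if

$$AA^\top-A^\top A+BB^\top-C^\top C=0.$$

Differentiating the invariance of $\mathcal L$ under similarity shows that gradient flow conserves the left side.

**Lemma 7.3.** *A minimal balanced model as in Lemma 7.2 satisfies $\|Z\|_F^2\le y^2+O(\delta^2)$. In addition,*

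$$\|Z\|_F^2+\|B\|^2+\|C\|^2\le y^2+O(\delta)\ \text{ in Setting I},\qquad\|\theta\|^2\le y^2/\delta^2+O(1)\ \text{ in Setting II}.$$

*For a model of width $r$, these bounds hold with $y=0$.*

*Proof.* Let $Y$ be symmetric. The squared norm of the model transformed by $e^{tY}$ is a nonnegative combination of exponentials in $t$, so it is convex. Balancedness makes its derivative at $t=0$ vanish. By polar decomposition, the model minimizes $\|\theta\|$ in its similarity class. The trace is invariant, so it also minimizes $\|A-I\|_F^2+\|B\|^2+\|C\|^2$.

Compare it with the tridiagonal realization of (5). There, $Z$ has diagonal $(\delta a_1,\dots,\delta a_r,y)$ and off-diagonal entries of modulus $\delta\sqrt{|\beta_i|}$. The vectors $B=\pm C^\top$ lie on the first coordinate, and $\|B\|^2+\|C\|^2=2g|\beta_0|$. Every realization satisfies $\|B\|^2+\|C\|^2\ge2|CB|=2g|\beta_0|$. All three bounds follow. ∎

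Minimizing the leading part of (6) over $\xi$ and $\pi$ leaves a function of one variable:

$$f(y)=\tfrac12\,{\rm dist}(\pi^*u_{2r},W_y)^2,\qquad W_y={\rm span}(u_0,\dots,u_{2r-1},v_y).$$

For $y\ne0$, we may replace $v_y$ in this span by $q_y=\sum_{j<k}y^ju_j$. By (6), for bounded $y$,

$$E=f(y)+\tfrac12\|{\rm proj}_{W_y}\hat e\|^2+O(\delta).\tag{7}$$

The function $f$ is analytic. Since $u_{2r}=v_y-y(u_{2r+1}+O(y))$, it satisfies $f(0)=f'(0)=0$ and $f''(0)>0$.

Let $\bar e$ be the component of $-\pi^*u_{2r}$ orthogonal to $u_0,\dots,u_{2r-1}$, and put $\bar f=\frac12\|\bar e\|^2$. Then $f\le\bar f$ everywhere. In Setting II,

$$f(y)=\bar f\,\big(1-1/\|v_y\|^2\big),\qquad\|v_y\|^2=1+y^2+\dots+y^{2(k-1-2r)}.$$

In that setting, $f'$ vanishes only at zero, and $f(y)\to\bar f$ as $|y|\to\infty$. For Setting I we use the following lemma.

**Lemma 7.4.** *The set $\mathcal S_k$ and the numbers $\alpha_0(\Sigma)$ can be chosen, independently of the teacher, so that in Setting I we have $f'(y)/y>0$ on $[\alpha-1,0]$ for every $r$ with $2r+2\le k$.*

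*Proof.* The key step is Descartes' rule of signs. See Supplementary B. ∎

### 7.2 Proof of Theorem 7.1

We construct, by induction, balanced nondegenerate minima $\psi_r$ that minimize $\mathcal L$ globally on $\Theta_r$. We start from the empty model.

Suppose $\psi_r$ has been constructed, with $r<n$, and put $E_r=E(\psi_r)$. Models with $\pi=0$ have width $r$, so $E_r$ is bounded. By (6) and the global optimality of $\psi_r$, as $\delta\to0$,

$$\hat e(\psi_r)\to\bar e,\qquad E_r\to\bar f .$$

**Step 1: $\psi_r$ is extendable.** In Setting I, Lemma 7.3 gives $A=I+O(\delta)$, so $\alpha$ is not an eigenvalue. Also,

$$\zeta/(g\delta^{2r})=\langle\hat e(\psi_r),q_{\alpha-1}\rangle\to\langle\bar e,q_{\alpha-1}\rangle .$$

If this limit were zero, $f$ would attain its upper bound $\bar f$ at $\alpha-1$. Then $f'(\alpha-1)=0$, contradicting Lemma 7.4.

In Setting II, $\psi_r$ is bounded uniformly in $\delta$ by Lemma 7.3. Its first $2r$ responses tend to the $\mu_j$, so

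$$\det A\to\det(\mu_{i+j+1})_{i,j<r}/\Delta_r\ne0.$$

By criticality and (F2), $\chi^2$ divides $R(x)=\sum_{j<k}\delta^{2j-4r}e_jx^j$. The coefficients of $R$ in degrees $2r$ and above tend to $(-\pi^*,0,\dots,0)$. Since $\chi^2$ is monic with bounded coefficients, the quotient $R/\chi^2$ tends to the constant $-\pi^*$. Hence $\zeta=\delta^{4r}R(0)\ne0$.

**Step 2: it suffices to confine $y$.** Let $\theta(t)$ be a branch of $\psi_r$. It exists for all time, because $\|\theta(t)-\theta(t')\|^2\le|t-t'|\,\mathcal L(\psi_r)$. It is balanced, because $\psi_r^+$ is balanced. It satisfies $E<E_r$, so it is minimal and $\pi\ne0$ along it.

Taking traces in the tridiagonal realization gives

$$y={\rm tr}\,Z+O(\delta).\tag{8}$$

Thus $y$ starts at $\alpha-1+O(\delta)$ in Setting I and at $O(\delta)$ in Setting II. Steps 3 and 4 prove the following.

*There is a compact interval $J$, independent of $\delta$ and with $0$ in its interior, that contains $y(t)$ for all $t$ and on which $f'$ vanishes only at $0$.*

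Assume this for now. By Lemma 7.3 the branch is bounded. By Łojasiewicz's theorem it converges to a critical point $\psi_{r+1}$, which is balanced and minimal.

Let $F$ be half the squared norm of the leading part of (6). It is a strictly convex quadratic in $(\xi,\pi)$, with minimum value $f(y)$. So its only critical point with $y\in J$ is $(0,\pi^*,0)$. The residual vanishes there. Its differential has the independent columns $u_0,\dots,u_{2r},\pi^*u_{2r+1}$, so the Hessian of $F$ is positive definite.

We have $E\to F$ in $C^2$ on bounded sets. Hence $E$ has exactly one critical point in the relevant compact set of coordinates. This point is a nondegenerate minimum, has $E=o(1)$, and minimizes $E$ on a fixed neighborhood of $(0,\pi^*,0)$. By (F2), it is the response of $\psi_{r+1}$.

Now take any model in $\Theta_{r+1}$ with $E=o(1)$. The first $2r+2$ coefficients of (6) force $(\xi,\pi,y)=(0,\pi^*,0)+o(1)$. So $\psi_{r+1}$ is a global minimizer, which completes the induction. The final model $\psi_n$ has zero loss. It realizes the teacher by (F1), since $k\ge2n$.

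**Step 3: confinement in Setting I.** The idea is that the other coordinates relax before $y$ can move appreciably. Fix a compact interval $J'\subset(-\infty,0)$ of positive length and a number $\kappa>0$. We claim that along the branch, for small $\delta$,

$$y\in J',\quad E\ge f(y)+\kappa\quad\Longrightarrow\quad\|\nabla E\|\ge c\sqrt{(E_r-E)/\delta}.\tag{9}$$

The gradient is taken with respect to $\theta$.

For $y\in J'$, the tridiagonal realization shows that $Z$ has a simple real eigenvalue $\lambda=y+O(\delta^2)$. Choose an orthonormal basis whose last vector is a corresponding eigenvector. By Lemma 7.3, all entries of $Z$ other than $\lambda$ are $O(\delta)$, and $B,C$ are $O(\sqrt\delta)$. A further similarity of the form $I+O(\delta)$ brings the model to

$$(I+\delta\hat Z,\sqrt\delta\hat B,\sqrt\delta\hat C)\oplus(1+\lambda,\sqrt\delta\,b,\sqrt\delta\,b'),$$

with $\hat Z,\hat B,\hat C,b,b'$ bounded. Therefore

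$$m_j=\delta^j\hat C\hat Z^j\hat B+bb'\lambda^j .$$

Taking $j=2r$ shows that $s=bb'/\delta^{2r}$ is bounded. Taking $j<2r$ then gives $\hat C\hat Z^j\hat B=\mu_j+O(\delta)$. So $(\hat Z,\hat B,\hat C)$ lies in a fixed compact set of minimal models, on which the submersion in (F2) has a bounded right inverse. We obtain two kinds of tangent directions.

- For $j<2r$, change $\hat C\hat Z^j\hat B$ at rate $\delta^{2r-j}$, keeping the others among the first $2r$ terms fixed. This direction has norm $O(\delta)$ in $\theta$. It changes $\hat e$ at rate $u_j+O(\delta)$.
- Change $bb'$ at rate $\delta^{2r}$. Since $b^2+b'^2\ge|bb'|$, this direction can be taken of norm at most $K\sqrt{\delta/|s|}$. It changes $\hat e$ at rate $q_\lambda=q_y+O(\delta)$.

The vectors $u_0,\dots,u_{2r-1},q_y$ form a basis of $W_y$, uniformly for $y\in J'$. By (7), one of them has inner product at least $c$ in modulus with $\hat e$. Hence $\|\nabla E\|\ge c\sqrt{|s|/\delta}$. Deleting the last state changes $\hat e$ by $-sq_\lambda$ and leaves a model of width $r$. So $E_r-E\le K|s|$, which proves (9).

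Suppose $y$ crosses $J'$ and $E>\max_{J'}f+\kappa$ at the end of the crossing. Since $E$ decreases, (9) holds throughout the crossing. The length of that part of the branch is then

$$\int\frac{|dE|}{\|\nabla E\|}\le K\sqrt\delta\int_0^{E_r}\frac{dE}{\sqrt{E_r-E}}=O(\sqrt\delta).$$

This contradicts (8). So after any crossing of $J'$ we have $E\le\max_{J'}f+\kappa$.

By Lemma 7.4, choose $J=[y_-,y_+]$ with $y_-<\alpha-1$, $y_+>0$ and $f'(y)/y>0$ on $J$. Choose intervals $J'_-\subset(y_-,\alpha-1)$ and $J'_+\subset(\alpha-1,0)$, and $\kappa>0$, such that

$$\max_{J'_\pm}f+2\kappa<f(y_\pm).$$

To reach $y_\pm$, the branch must first cross $J'_\pm$. After that, $E<f(y_\pm)-\kappa$. But (7) gives $E\ge f(y_\pm)-O(\delta)$ at $y=y_\pm$. So $y$ stays in $J$.

**Step 4: confinement in Setting II.** By Step 1, $\psi_r$ lies in a fixed compact set of minimal models with invertible transition matrix. So there is a ball about $\psi_r^+$, of radius $\rho$ independent of $\delta$, on which each model is similar to

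$$\theta'\oplus(\lambda,b,b').$$

Here the similarity and its inverse are bounded, $\theta'$ lies in a fixed compact set of minimal models, and its characteristic polynomial satisfies $|\chi(\lambda)|\ge c$.

While the branch is in this ball, $y=O(\delta)$, and $\hat e_j=O(\delta)$ for $j>2r$. If also $E\ge\bar f/2$, then $|\hat e_j|\ge c$ for some $j\le2r$.

If $j<2r$, then (F2) gives a direction of norm $O(\delta)$ that changes $\hat e$ at rate $u_j+O(\delta)$.

If $j=2r$, change $bb'$ at unit rate, and vary $\theta'$ to cancel the effect on $h_0,\dots,h_{2r-1}$. This direction has norm at most $K/\sqrt{|bb'|}$. Applying the recurrence in (F2) shows that $h_{2r}$ changes at rate $\chi(\lambda)^2$. So $\hat e$ changes at rate $\chi(\lambda)^2u_{2r}+O(\delta)$.

In both cases $\|\nabla E\|\ge c\sqrt{|bb'|}$. The Hankel matrix of order $r+1$ is a bounded matrix of rank $r$ plus $O(|bb'|)$, so $|\pi|\le K|bb'|$. Setting $\pi=0$ in Lemma 7.2 gives $E_r-E\le K|\pi|$. Together, these bounds yield

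$$\|\nabla E\|\ge c\sqrt{E_r-E}.$$

If the branch never leaves the ball, we are done. Otherwise, at its first exit either $E<\bar f/2$, or integrating the last inequality gives $\rho\le K\sqrt{E_r-E}$. In either case $E\le\bar f-c$ from then on. Choose $y_+$ with $f(\pm y_+)>\bar f-c/2$. By (7), $y$ stays in $J=[-y_+,y_+]$. ∎

**Remark 7.5.** The model $\psi_r$ has width $r$ and satisfies $m_j/\delta^j=\mu_j+O(\delta)$ for $j<2r$. After rescaling, it therefore tends to the order $r$ Padé approximant of $C_G(zI-G)^{-1}B_G$ at infinity. By the proof of Theorem 6.5, GD passes within $K\epsilon^c$ of a padded realization of each $\psi_r$ in turn.

## 8 WEIGHTS MAY DIVERGE FOR FAST TEACHERS

Theorem 5.1 asks for either a slow teacher or a mixture of lengths. Without both, its first conclusion can fail.

**Proposition 8.1.** *Let $n=2$, $k=4$, $\Sigma=I$ and $\alpha=0$. There is a nonempty open set of stable teachers with the following property. For every $K_0$ there are $\eta_0,\epsilon_0>0$ such that, for all $d$, all $0<\eta\le\eta_0$ and almost every $|\theta_0|\le\epsilon_0$, some iterate has $|\theta_t|>K_0$.*

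*Proof.* Put $W(a)=\sum_{j<4}w_ja^j$ and $N(a)=\sum_{j<4}a^{2j}$. For the two dimensional teacher $w_j=j(-1)^{j-1}$,

$$W'N-\tfrac12WN'=(1-2a)^2+a^2(5-2a+5a^2)+a^6+2a^7 .$$

This is positive on $[0,\infty)$. The left side has degree at most seven for every $w$, so positivity persists under small perturbations. The teachers $w_j=w_0(-\rho)^j+j(-\rho)^{j-1}$, with $w_0>0$ small and $\rho<1$ near one, are stable. Hence positivity holds on an open set of stable teachers with $w_0,w_1>0$.

For these teachers the empty model is extendable, since $\zeta=-w_0$. On a branch $(a,b,b')$, put $p=bb'$. Then

$$\mathcal L-\mathcal L(0)=-pW(a)+\tfrac12p^2N(a)<0.$$

So $p$ starts positive and never vanishes. Also, $\dot a=p(W'-\frac12pN')$ is positive near the origin and whenever $a=0$. So $a>0$ throughout.

A bounded branch would converge to a critical point with $p>0$ and $a\ge0$. There $W=pN$ and $W'=\frac12pN'$, contradicting the positivity above. Both branches are therefore unbounded.

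Apply Lemmas 6.3 and 6.4 with $\mathcal B=\{|\phi|>K_0+1\}$. As in the proof of Theorem 6.5, almost every GD trajectory follows a width one trajectory into $\mathcal B$, with error less than one. ∎

## 9 CONCLUSIONS

We showed that GD on an overparameterized linear RNN can identify a generic teacher from the shortest sequences that determine it. The result needs no symmetry and no convergence assumption, and is uniform in the width. The mechanism is a sequence of saddles, each using one more state and matching two more coefficients of the teacher's transfer function.

Several limitations remain. The threshold on $\delta$ depends on the teacher and on $k$. We have not quantified $\epsilon_0$, $\gamma$ or the training time, and we expect them to deteriorate quickly as $\delta\to0$. The labels are noiseless, inputs and outputs are scalar, and teachers with a vanishing Hankel minor are excluded. Proposition 8.1 shows that an extension to all teachers at a fixed length must handle trajectories that leave every bounded set. It does not decide whether those trajectories eventually extrapolate.

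## References

Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*

Baratchart, L., Cardelli, M., and Olivi, M. (1991). Identification and rational $L^2$ approximation: a gradient algorithm. *Automatica*.

Braess, D. (1986). *Nonlinear Approximation Theory*. Springer.

Cohen-Karlik, E., Ben David, A., Cohen, N., and Globerson, A. (2022). On the implicit bias of gradient descent for temporal extrapolation. *AISTATS*.

Cohen-Karlik, E., Menuhin-Gruman, I., Giryes, R., Cohen, N., and Globerson, A. (2023). Learning low dimensional state spaces with overparameterized recurrent neural nets. *ICLR*.

Emami, M., Sahraee-Ardakan, M., Pandit, P., Rangan, S., and Fletcher, A. (2021). Implicit bias of linear RNNs. *ICML*.

Flajolet, P. (1980). Combinatorial aspects of continued fractions. *Discrete Math.*

Gragg, W. and Lindquist, A. (1983). On the partial realization problem. *Linear Algebra Appl.*

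Hardt, M., Ma, T., and Recht, B. (2018). Gradient descent learns linear dynamical systems. *JMLR*.

Helmke, U. and Moore, J. (1994). *Optimization and Dynamical Systems*. Springer.

Jacot, A., Ged, F., Şimşek, B., Hongler, C., and Gabriel, F. (2021). Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.

Kailath, T. (1980). *Linear Systems*. Prentice-Hall.

Kamber, A. and Parhi, R. (2026). Large learning rates impair length generalization. arXiv:2611.35584.

Katzhendler, G., Yehudai, G., and Vardi, G. (2026). Implicit bias in state space models and linear autoregressive training. arXiv:2611.10237.

Kempf, G. and Ness, L. (1979). The length of vectors in representation spaces. *Lecture Notes in Math.* 732.

Lee, J., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M., and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*

Li, Z., Luo, Y., and Lyu, K. (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. *ICLR*.

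Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria, Bologna*.

Pesme, S. and Flammarion, N. (2023). Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*.

Qian, W. and Pehlevan, C. (2026). Efficiency and robustness partition the solution space for memory in recurrent networks. arXiv:2610.04697.

Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.

Slutzky, Y., Alexander, Y., Razin, N., and Cohen, N. (2025). The implicit bias of structured state space models can be poisoned with clean labels. *NeurIPS*.

Vastola, J. and Rajan, K. (2026). A theory of noisy linear recurrent neural network learning dynamics. arXiv:2610.35785.

Zhang, Y., Saxe, A., and Latham, P. (2025). Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. arXiv:2512.20607.

## Supplementary Material

### A Proof of Lemma 6.1

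(a) Put $\omega=\Sigma e$. Then

$$\nabla_B\mathcal L=\sum_{j<k}\omega_j(CA^j)^\top,\qquad\nabla_C\mathcal L=\sum_{j<k}\omega_j(A^jB)^\top,$$

$$\nabla_A\mathcal L=\sum_{i+j\le k-2}\omega_{i+j+1}(CA^i)^\top(A^jB)^\top .$$

The number of terms does not depend on $d$. After expanding $\omega$, each term is a multilinear expression in $A,B,C$ whose value is a vector or a matrix of rank at most one. Its Euclidean norm is at most a constant times the product of the operator norms of its factors. The same is true of its derivatives, and of the terms of $\mathcal L$.

(b) At width $r+2k$, inequality (1) is Łojasiewicz's gradient inequality for an analytic function. Given $\theta$ of any width $d\ge r$, let $V$ be spanned by the first $r$ coordinate vectors and by the vectors $A^jB$ and $(CA^j)^\top$ with $j<k$. Then $\dim V\le r+2k$.

Compress $\theta$ orthogonally to $V$, in a basis that begins with those coordinate vectors. The vectors $A^jB$ and $(CA^j)^\top$ with $j<k$ are unchanged. By the formulas above, so are $\mathcal L$ and $\|\nabla\mathcal L\|$. The $|\cdot|$-distance to $\psi^+$ does not increase. Padding the compressed model to width $r+2k$ gives (1) for $\theta$.

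(c) Let $\Gamma=\|\nabla\mathcal L(\theta_t)\|$. By part (a) and Taylor's theorem, for small $\eta$,

$$\tfrac\eta2\Gamma^2\le\ell_t-\ell_{t+1}\le2\eta\Gamma^2 .$$

Assume $\Gamma>0$, since otherwise there is nothing to prove. By (1), the boundedness of $\Gamma$ and $\vartheta\le\frac12$, we have $\max(|\ell_t|,|\ell_{t+1}|)^{1-\vartheta}\le K\Gamma$. Hence

$$\Phi(\ell_t)-\Phi(\ell_{t+1})\ge\frac{\vartheta(\ell_t-\ell_{t+1})}{K\Gamma}\ge c\eta\Gamma=c\,\|\theta_{t+1}-\theta_t\|.\qquad∎$$

### B Proof of Lemma 7.4

The teacher enters $f$ only through the factor $(\pi^*)^2$. The function $f'(y)/y$ is continuous in $(y,\Sigma)$, and its value at $y=0$ is $f''(0)>0$. This gives $\alpha_0(\Sigma)$ for case (b).

For case (a), let $\mathcal S_k$ consist of those $\Sigma$ for which $f'(y)/y>0$ on $[-1,0]$ for all relevant $r$. This set is open. We must show that it contains $\Sigma={\rm diag}(\omega_i)$ whenever all $\omega_i>0$. It suffices to prove that $f'(y)\ne0$ for $y\in[-1,0)$.

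Put $x=1+y\in[0,1)$. The optimal residual in the definition of $f(y)$ is $\Sigma^{1/2}e$, where

$$e_i=P(i)+sx^i,\qquad\deg P=2r .$$

It is nonzero, because $u_0,\dots,u_{2r},q_y$ are independent. Let $R(t)=\sum_{i<k}\omega_ie_it^i$. Orthogonality to $W_y$ says that $R$ vanishes at $x$ and has a zero of order at least $2r$ at $1$. Differentiating the minimum value gives $f'(y)=sR'(x)$. We show that neither factor vanishes.

Suppose $x>0$. By Descartes' rule of signs, the sequence $e$ has at least $2r+1$ sign changes. A polynomial of degree $2r$ has at most $2r$, so $s\ne0$. If $R'(x)=0$, then $e$ has at least $2r+2$ sign changes. A forward difference removes at most one sign change. But the difference of $e$ of order $2r+1$ is $s(x-1)^{2r+1}x^i$, which has none. So $R'(x)\ne0$.

Suppose $x=0$. Then $e_0=0$, and $e_i=P(i)$ for $i\ge1$. By Descartes' rule, $e$ has at least $2r$ sign changes, so $P$ has $2r$ roots in $(1,k-1)$. If $s=0$, then also $P(0)=0$. If $R'(0)=0$, then also $P(1)=0$. Either gives $P$ too many roots. ∎
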